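\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beq}[1]{\textbf{(\ref{#1})}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}


\begin{document}

\title[Exact Perturbation Resilience of BIP for Cutters]{The Exact Perturbation Resilience of an Extrapolated Block-Iterative Projection Method for Cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

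\begin{abstract}
Censor, Reem and Zaknoon [J. Global Optim. 84 (2022), 967--987] proved that the block-iterative projections (BIP) method converges for finitely many continuous cutters on $\R^n$, with arbitrary weights and with certain adaptive perturbations. We show that those perturbations are always summable, and we determine exactly which perturbations the method tolerates. For their relaxation parameters and $n\geq2$, an error sequence $(e^k)$ preserves convergence for all continuous cutters having a common fixed point if and only if $e^k=b^k+s^k-s^{k+1}$, where $\sum\|b^k\|<\infty$ and $\sum\|s^k\|^2<\infty$. Convergence is proved for arbitrary weights, extrapolated or vanishing relaxation parameters, and closed, possibly discontinuous, cutters. It extends to Hilbert spaces under a regularity assumption. In particular, the restrictions on the weights or on the solution set which were recently imposed in order to permit extrapolation can be removed.
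\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background and contributions}

The \textit{common fixed point problem} asks for a point which is fixed by each of finitely many operators $T_1,\ldots,T_m$. For orthogonal projections this is the convex feasibility problem, for which Aharoni and Censor \cite{AC} devised the block-iterative projections (BIP) method. A step of BIP moves toward a weighted average of the projections of the current point. The weights may change arbitrarily from step to step, and still the iterates converge, to a point lying in every set whose weights have a divergent sum.

Censor, Reem and Zaknoon \cite[Theorem 5.1]{CRZ22} extended this result to continuous cutters on $\R^n$. Their relaxation parameters $\lambda_k$ lie in a compact subinterval of $(0,2)$. They allow errors $e^k$ which are at most quadratic in the current residuals, and they leave open whether these errors are summable \cite[Remark 3.6]{CRZ22}. In the sequel \cite{CRZ24} they allow extrapolated steps, at the price of assuming either that the weights are intermittent or that the solution set has an interior point.

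Elsewhere in the theory of such methods, and in the superiorization methodology \cite{CDH} which is built on it, the standard hypothesis on the errors is $\sum\|e^k\|<\infty$. We show that the exact condition is a weaker one, namely
\begin{equation}\label{eq:adm}
\begin{gathered}
e^k=b^k+s^k-s^{k+1},\quad\text{where}\\
\sum_{k=0}^\infty\|b^k\|<\infty,\qquad \|s^k\|\to0,\qquad \sum_{k=0}^\infty\min\{\lambda_k,2\}\|s^k\|^2<\infty.
\end{gathered}
\end{equation}
For instance, if $\lambda_k\equiv1$ and $v\neq0$, then $e^k=(-1)^k(k+1)^{-p}v$ satisfies \beq{eq:adm} exactly when $p>1/2$, while summability requires $p>1$.

Our first main result, Theorem \bref{thm:main}, says that BIP converges under \beq{eq:adm}. The weights are arbitrary, the steps may be extrapolated or tend to zero, and no interior point is needed. In $\R^n$ continuity is replaced by closedness, which cannot be weakened and which covers subgradient projections of nonsmooth convex functions. In a general Hilbert space we obtain norm convergence for regular families of cutters. The theorem of \cite{CRZ22} is a special case: its errors turn out to be summable, and the bound imposed on them can be enlarged by a factor of at least four, up to an optimal constant (Corollary \bref{cor:adaptive} and Remarks \bref{rem:source}--\bref{rem:sharp}).

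Our second main result, Theorem \bref{thm:converse}, is the converse in every dimension greater than one. Prescribe any weights, any non-extrapolated relaxation parameters and any error sequence violating \beq{eq:adm}. Then the method diverges for some continuous cutter. If $\sum e^k$ converges, which is the nontrivial case, the cutter can be taken to be $C^\infty$ with a unique fixed point, and the iterates tend to infinity. From dimension three on one can also obtain divergent iterates which are bounded. On the line the exact condition is the convergence of $\sum e^k$ (Proposition \bref{prop:line}), so all dimensions are settled.

\subsection{Paper layout}

Terminology is fixed in Section \bref{sec:Notation}, and the method is described in Section \bref{sec:Method}. Section \bref{sec:Variants} compares our results with earlier ones and lists the ideas that we borrow. The convergence theorem is proved in Section \bref{sec:Convergence} and its converse in Section \bref{sec:Converse}.

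\section{Notation and basic definitions}\label{sec:Notation}

Throughout, $X$ is a real Hilbert space and convergence means norm convergence. We write $Id$ for the identity, $B[x,\rho]$ for a closed ball, $P_C$ for the orthogonal projection onto a nonempty closed convex set $C$, and $\dist(x,C)$ for the distance to a set, with $\dist(x,\emptyset):=\infty$. Sums and maxima over the empty set are zero.

An operator $T:X\to X$ with residual $r:=T-Id$ is a \textit{cutter} if its fixed point set $\Fix(T)$ is nonempty and
\begin{equation}\label{eq:cutter}
\langle r(x),x-q\rangle+\|r(x)\|^2\leq0\qquad\text{for all }x\in X,\ q\in\Fix(T).
\end{equation}
Orthogonal projections are cutters. The fixed point set of a cutter is closed and convex \cite[Proposition 2.6]{BC}, and \beq{eq:cutter} gives
\begin{equation}\label{eq:resdist}
\|r(x)\|\leq\dist(x,\Fix(T)).
\end{equation}
We call $T$ \textit{closed} if $z^\ell\to z$ and $r(z^\ell)\to0$ imply $z\in\Fix(T)$. Continuous cutters are closed. So is the subgradient projection of any convex $f:\R^n\to\R$ having a nonempty zero-level-set, for any selection $g$ of subgradients. Indeed, $\|r(x)\|=f(x)/\|g(x)\|$ when $f(x)>0$, and $g$ is locally bounded.

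Let $I:=\{1,\ldots,m\}$ and let $(T_i)_{i\in I}$ be cutters with residuals $r_i$ and fixed point sets $Q_i$. For $J\subseteq I$ put $Q_J:=\bigcap_{i\in J}Q_i$, where $Q_\emptyset:=X$, and put $Q:=Q_I$. We call the family \textit{regular} if for every $J\subseteq I$ and every bounded sequence $(z^\ell)$,
\begin{equation}\label{eq:regular}
\max_{i\in J}\|r_i(z^\ell)\|\to0\quad\Longrightarrow\quad\dist(z^\ell,Q_J)\to0.
\end{equation}
A single cutter is regular if it forms a regular family by itself. Taking $J=\{i\}$ shows that the members of a regular family are closed. Conversely, \textit{if $\dim X<\infty$, then every finite family of closed cutters is regular}, because all accumulation points of a sequence as in \beq{eq:regular} lie in $Q_J$.

A \textit{weight function} is a map $w:I\to[0,1]$ whose values sum to $1$. We put $T_w:=\sum_{i\in I}w(i)T_i$ and, as in \cite{CRZ24},
\[
L(x,w):=\frac{\sum_{i\in I}w(i)\|r_i(x)\|^2}{\|T_w(x)-x\|^2}\quad\text{if }T_w(x)\neq x,\qquad L(x,w):=1\quad\text{otherwise}.
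\]
Since $\|\cdot\|^2$ is convex, $L(x,w)\geq1$.

\section{The extrapolated and perturbed BIP method}\label{sec:Method}

\begin{alg}\label{alg:BIP}\textbf{The extrapolated and perturbed BIP method}

\smallskip\noindent
\textbf{Input:} Cutters $(T_i)_{i\in I}$ on $X$, a point $x^0\in X$ and a number $\tau\in(0,2)$.

\smallskip\noindent
\textbf{Iterative step:} For $k=0,1,2,\ldots$ take a weight function $w_k$, a relaxation parameter $\lambda_k\in(0,(2-\tau)L(x^k,w_k)]$ and a perturbation $e^k\in X$, and set
\begin{equation}\label{eq:BIP}
x^{k+1}:=x^k+\lambda_k(T_{w_k}(x^k)-x^k)+e^k.
\end{equation}
\end{alg}

All of the choices may depend on the history of the process. Any $\lambda_k\in(0,2-\tau]$ is permitted, and larger values are called \textit{extrapolated}. With a run of the algorithm we associate
\[
d^k:=\lambda_k(T_{w_k}(x^k)-x^k),\qquad
\varepsilon_k:=\lambda_k\sum_{i\in I}w_k(i)\|r_i(x^k)\|^2,\qquad
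\bar\lambda_k:=\min\{\lambda_k,2\},
\]
as well as
\[
\widehat I:=\Big\{i\in I\ \Big|\ \sum_{k=0}^\infty\lambda_kw_k(i)=\infty\Big\},\qquad \widehat Q:=Q_{\widehat I}.
\]
If $d^k\neq0$, then $\|d^k\|^2=\lambda_k\varepsilon_k/L(x^k,w_k)$. Hence, in all cases,
\begin{equation}\label{eq:step}
\|d^k\|^2\leq(2-\tau)\varepsilon_k\qquad\text{and}\qquad\|d^k\|^2\leq\bar\lambda_k\varepsilon_k.
\end{equation}

\begin{definition}
A sequence $(e^k)$ is \textit{admissible}, with respect to $(\lambda_k)$, if it has a decomposition \beq{eq:adm}.
\end{definition}

The admissible sequences form a vector space which contains the summable ones and is invariant under the termwise application of a bounded linear operator. If $\inf\lambda_k>0$, then the two conditions on $(s^k)$ reduce to $\sum\|s^k\|^2<\infty$, and so admissible sequences are square-summable.

\begin{example}\label{ex:oscillating}
Let $e^k=\alpha_kv^k$, where $\alpha_k$ decreases to zero and the sums $V^k:=\sum_{j<k}v^j$ are bounded. If $\sum\bar\lambda_k\alpha_k^2<\infty$, then $(e^k)$ is admissible: take $s^k:=-\alpha_kV^k$ and $b^k:=(\alpha_k-\alpha_{k+1})V^{k+1}$. Together with the preceding paragraph, this gives the threshold $p>1/2$ mentioned in Section \bref{sec:Intro}.
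\end{example}

\begin{example}
Suppose that the iterates are rounded and that each remainder is carried to the next step. That is, $x^{k+1}$ is a rounding of $x^k+d^k+s^k$, and $s^{k+1}:=x^k+d^k+s^k-x^{k+1}$. Then $e^k=s^k-s^{k+1}$, so square-summable rounding errors suffice for admissibility.
\end{example}

\begin{example}
A square-summable sequence with a convergent series need not be admissible. Let $\lambda_k\equiv1$, $\|v\|=1$, $u^k:=\cos(k^{1/3})v$ and $e^k:=u^k/k$ for $k\geq1$. Comparison with integrals shows that $\sum e^k$ converges and that $\sum\langle e^k,u^k\rangle=\infty$. However, $(u^k)$ is bounded and $\sum\|u^{k+1}-u^k\|^2<\infty$. Thus, if $(e^k)$ were admissible, summation by parts would bound the partial sums of $\sum\langle e^k,u^k\rangle$.
\end{example}

\section{Variants of BIP and earlier perturbation results}\label{sec:Variants}

\textbf{(1)} The theorems of \cite{AC} and \cite{CRZ22} are contained in Corollary \bref{cor:adaptive}. From their proofs we take the idea that, near an accumulation point, the operators which do not fix this point can receive only a small total weight. We measure that weight by $\sum\varepsilon_k$ rather than by a compactness argument, and this is what accommodates extrapolation. Related schemes for projections and firmly nonexpansive operators appear in \cite{BB,FZ}.

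\textbf{(2)} The most recent treatment of extrapolated BIP known to us is \cite[Theorems 4.15 and 4.16]{CRZ24}. It concerns continuous cutters on $\R^n$, with $\lambda_k\in[\tau_1,(2-\tau_2)L(x^k,w_k)]$ and without errors. Convergence is proved there either under an intermittency condition on the weights, or under divergent weight sums together with $\operatorname{int}Q\neq\emptyset$. By Theorem \bref{thm:main}, divergent weight sums alone suffice. The factor $L$ originates with Pierra \cite{Pierra}.

\textbf{(3)} Discontinuous cutters are not new in this context. Combettes \cite[Section 6]{Combettes} treats them in Hilbert space, with extrapolation and essentially summable errors. There each index must recur within bounded gaps, and an operator with the largest residual in the block must have a weight bounded away from zero. Cegielski and Censor \cite[Theorems 9.27 and 9.35]{CC} treat demi-closed cutters under regularity conditions on the weight functions, without errors. The string-averaging schemes of \cite{BaCe,RZ} have a more general structure than \beq{eq:BIP}. Their resilience results concern summable errors, (relaxed) firmly nonexpansive operators and controls with bounded gaps.

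\textbf{(4)} Condition \beq{eq:regular} combines two known notions. One is bounded regularity of operators; see \cite{CeReZa}. The other is innate bounded regularity of sets, under which Bauschke \cite{Bauschke} proved norm convergence of unrestricted products of relaxed projections.

\textbf{(5)} Nonsummable errors have been considered with weaker conclusions or under stronger hypotheses. In \cite{BCP} they yield rates for the residuals, but not convergence of the iterates. In \cite{CP} square-summable errors are allowed for quasi-contractive operators. For stochastic approximation with a unique attracting root, necessary and sufficient conditions on the noise, including one in the form of a decomposition, are given in \cite{WCK}. Passing from $x^k$ to the shifted point $x^k+s^k$, as we do below, is a familiar device in stochastic approximation and in the analysis of error feedback \cite{SK}. We are not aware of an earlier proof of the sufficiency or the necessity of \beq{eq:adm} for cutter methods.

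\section{The global convergence theorem and its proof}\label{sec:Convergence}

\begin{theorem}\label{thm:main}
Let $(T_i)_{i\in I}$ be a regular family of cutters, for instance closed cutters on $\R^n$. Consider a run of Algorithm \bref{alg:BIP} in which $\widehat Q\neq\emptyset$ and $(e^k)$ is admissible. Then $(x^k)$ converges to a point of $\widehat Q$. In particular, the limit belongs to $Q$ if $\widehat I=I$.
\end{theorem}

Admissibility can be enforced during the run. The first rule below has the same nature as the rule of \cite{CRZ22}. The second is of first order in the residuals and requires no information on the location of $Q$.

\begin{corollary}\label{cor:adaptive}
Let $(T_i)_{i\in I}$ be a regular family of cutters with $Q\neq\emptyset$. Put $\rho:=\dist(x^0,Q)$ and $\gamma_k:=2\varepsilon_k-\|d^k\|^2$. Then $(x^k)$ converges to a point of $\widehat Q$ in each of the following cases.
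\begin{enumerate}
\item[(i)] For some $\sigma\in(\rho,\infty]$ one has $\|e^k\|\leq\gamma_k/(2\sigma)$ for all $k$. In this case $\sum\|e^k\|\leq\rho^2/(\sigma-\rho)$, and the limit lies in $B[x^0,2\rho]$.
\item[(ii)] $e^k=s^k-s^{k+1}$, where $s^0=0$ and $\|s^{k+1}\|\leq(\tau/3)\sqrt{\varepsilon_k}$ for all $k$.
\end{enumerate}
\end{corollary}

The proofs use two lemmas and the following notation. When $e^k=b^k+s^k-s^{k+1}$, we put $y^k:=x^k+s^k$, so that $y^{k+1}=y^k+d^k+b^k$. Expanding the square and using \beq{eq:step}, we obtain for every $u\in X$
\begin{equation}\label{eq:basic}
\begin{split}
\|y^k+d^k-u\|^2\leq{}&\|y^k-u\|^2+2\langle d^k,x^k-u\rangle\\
&+2\sqrt{\bar\lambda_k\varepsilon_k}\,\|s^k\|+(2-\tau)\varepsilon_k.
\end{split}
\end{equation}
Moreover, \beq{eq:cutter} gives
\begin{equation}\label{eq:descent}
\langle d^k,x^k-q\rangle\leq-\varepsilon_k\qquad\text{for all }q\in Q.
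\end{equation}

\begin{lemma}\label{lem:numbers}
If nonnegative numbers satisfy $\rho_{k+1}\leq\sqrt{\rho_k^2+\alpha_k}+\beta_k$ for $N\leq k<K$, then
\[
\rho_K\leq\Big(\rho_N^2+\sum_{k=N}^{K-1}\alpha_k\Big)^{1/2}+\sum_{k=N}^{K-1}\beta_k.
\]
\end{lemma}

\begin{proof}
Use induction on $K$ and the inequality $\sqrt{(A+B)^2+\alpha}\leq\sqrt{A^2+\alpha}+B$, which holds for $A,B,\alpha\geq0$.
\end{proof}

\begin{lemma}\label{lem:energy}
If $\widehat Q\neq\emptyset$ and $(e^k)$ is admissible, then $(x^k)$ is bounded and $\sum\varepsilon_k<\infty$.
\end{lemma}

\begin{proof}
Fix $q\in\widehat Q$. Put $D:=\max_{i\in I}\dist(q,Q_i)$ and $a_k:=\lambda_k\sum_{i\notin\widehat I}w_k(i)$, so that $\sum a_k<\infty$. By \beq{eq:cutter}, applied with the fixed point $P_{Q_i}(q)$,
\[
\langle r_i(x^k),x^k-q\rangle\leq-\|r_i(x^k)\|^2+\dist(q,Q_i)\|r_i(x^k)\|.
\]
The last term vanishes for $i\in\widehat I$. We multiply by $\lambda_kw_k(i)$, sum over $i$ and use the Cauchy--Schwarz inequality to get $\langle d^k,x^k-q\rangle\leq-\varepsilon_k+D\sqrt{a_k\varepsilon_k}$. The numbers $\eta_k:=D\sqrt{a_k}+\bar\lambda_k^{1/2}\|s^k\|$ are square-summable, and \beq{eq:basic} yields
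\begin{equation}\label{eq:energy}
\begin{split}
\|y^k+d^k-q\|^2&\leq\|y^k-q\|^2-\tau\varepsilon_k+2\eta_k\sqrt{\varepsilon_k}\\
&\leq\|y^k-q\|^2-\frac\tau2\varepsilon_k+\frac2\tau\eta_k^2.
\end{split}
\end{equation}
Lemma \bref{lem:numbers}, with $\alpha_k:=2\eta_k^2/\tau$ and $\beta_k:=\|b^k\|$, shows that $M:=\sup_k\|y^k-q\|$ is finite. Hence $(x^k)$ is bounded. Finally,
\[
\|y^k+d^k-q\|^2=\|y^{k+1}-q-b^k\|^2\geq\|y^{k+1}-q\|^2-2M\|b^k\|.
\]
Inserting this in \beq{eq:energy} and summing over $k$ gives $\sum\varepsilon_k<\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
We proceed in three steps.

\medskip\noindent\textbf{Step 1: a maximal set of indices.}
Among the sets $J\subseteq I$ which satisfy
\[
\liminf_{k\to\infty}\max_{i\in J}\|r_i(x^k)\|=0,
\]
choose one that is maximal under inclusion. This is possible because the empty set qualifies. Since $(x^k)$ is bounded, regularity gives
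\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\dist(x^k,Q_J)=0.
\end{equation}
By maximality there are $c>0$ and $k_0$ such that $\max_{i\in J\cup\{j\}}\|r_i(x^k)\|>c$ for all $j\in I\setminus J$ and $k\geq k_0$.

Suppose that $k\geq k_0$, $u\in Q_J$ and $\|x^k-u\|\leq c$. For $i\in J$ we have $\langle r_i(x^k),x^k-u\rangle\leq0$ by \beq{eq:cutter}, and $\|r_i(x^k)\|\leq c$ by \beq{eq:resdist}. Therefore every $j\in I\setminus J$ satisfies $\|r_j(x^k)\|>c$, and so
\[
\langle r_j(x^k),x^k-u\rangle\leq c\|r_j(x^k)\|\leq\|r_j(x^k)\|^2.
\]
It follows that $\langle d^k,x^k-u\rangle\leq\varepsilon_k$. For such $k$ and $u$, inequality \beq{eq:basic} now gives
\begin{equation}\label{eq:local}
\|y^k+d^k-u\|^2\leq\|y^k-u\|^2+\alpha_k,\qquad\alpha_k:=5\varepsilon_k+\bar\lambda_k\|s^k\|^2.
\end{equation}
The numbers $\alpha_k$ do not depend on $u$, and they are summable by Lemma \bref{lem:energy}.

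\medskip\noindent\textbf{Step 2: $(x^k)$ is a Cauchy sequence.}
The quantity
\[
\theta_N:=2\sup_{k\geq N}\|s^k\|+\Big(\sum_{k\geq N}\alpha_k\Big)^{1/2}+\sum_{k\geq N}\|b^k\|
\]
tends to zero. Let $\delta\in(0,c]$. By \beq{eq:liminf} there are $N\geq k_0$ and $u\in Q_J$ with $\theta_N\leq\delta/2$ and $\|x^N-u\|\leq\delta/2$. If $K>N$ and $\|x^k-u\|\leq\delta$ for $N\leq k<K$, then \beq{eq:local} holds for these $k$. Lemma \bref{lem:numbers}, with $\rho_k:=\|y^k-u\|$ and $\beta_k:=\|b^k\|$, then shows that
\[
\|x^K-u\|\leq\|x^N-u\|+\theta_N\leq\delta.
\]
By induction, $x^k\in B[u,\delta]$ for all $k\geq N$. As $\delta$ is arbitrarily small, $(x^k)$ is Cauchy and has a limit $x^\infty$.

\medskip\noindent\textbf{Step 3: $x^\infty\in\widehat Q$.}
Let $i\in\widehat I$. We have $\sum\lambda_kw_k(i)=\infty$, whereas $\sum\lambda_kw_k(i)\|r_i(x^k)\|^2\leq\sum\varepsilon_k<\infty$. Hence $r_i(x^k)\to0$ along a subsequence. Since $T_i$ is closed, $x^\infty\in Q_i$.
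\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:adaptive}}]
Let $q:=P_Q(x^0)$.

(i) Put $\rho_k:=\|x^k-q\|$. By \beq{eq:step} and \beq{eq:descent}, $\gamma_k\geq0$ and $\|x^k+d^k-q\|^2\leq\rho_k^2-\gamma_k$. If $\rho_k=0$, then $\gamma_k=0$ and $x^{k+1}=q$; this settles the case $\rho=0$. Suppose that $\rho>0$ and $\rho_k\leq\rho$. Then
\[
\rho_{k+1}\leq\sqrt{\rho_k^2-\gamma_k}+\frac{\gamma_k}{2\sigma}\leq\rho_k-\frac{\gamma_k}2\Big(\frac1\rho-\frac1\sigma\Big).
\]
By induction this holds for all $k$. Summing, we obtain $\sum\|e^k\|\leq\rho^2/(\sigma-\rho)$. Theorem \bref{thm:main} applies, and all the iterates lie in $B[q,\rho]\subseteq B[x^0,2\rho]$.

(ii) Put $\varepsilon_{-1}:=0$. By \beq{eq:basic}, \beq{eq:descent} and $\bar\lambda_k\leq2$,
\[
\|y^{k+1}-q\|^2\leq\|y^k-q\|^2-\tau\varepsilon_k+\frac{\sqrt2\,\tau}3(\varepsilon_k+\varepsilon_{k-1}).
\]
Hence $\tau(1-2\sqrt2/3)\sum_{k\leq K}\varepsilon_k\leq\rho^2$ for every $K$. Thus $\sum\|s^k\|^2<\infty$, and Theorem \bref{thm:main} applies again.
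\end{proof}

\begin{remark}\label{rem:source}
In \cite[Algorithm 3.1]{CRZ22} one has $\lambda_k\in[\tau_1,2-\tau_2]$ with $\tau_1,\tau_2>0$, so our $\widehat I$ coincides with the one used there. The errors there are $e^k=\sum_iw_k(i)e^{k,i}$, where, for some $\sigma>\rho$,
\[
\|e^{k,i}\|\leq\frac{\lambda_k(2-\lambda_k)\|r_i(x^k)\|^2}{2\big(\sqrt{\zeta_{k,i}}+\lambda_k\|r_i(x^k)\|+2\sigma\big)}\qquad\text{and}\qquad\zeta_{k,i}\geq4\sigma^2.
\]
By \beq{eq:step}, this implies $\|e^k\|\leq(2-\lambda_k)\varepsilon_k/(8\sigma)\leq\gamma_k/(8\sigma)$. Corollary \bref{cor:adaptive}(i), with $4\sigma$ in place of $\sigma$, therefore contains \cite[Theorem 5.1]{CRZ22}. It also answers the question in \cite[Remark 3.6]{CRZ22}: those errors always satisfy $\sum\|e^k\|\leq\dist(x^0,Q)/3$.
\end{remark}

\begin{remark}\label{rem:sharp}
(a) The bound $\gamma_k/(2\sigma)$ cannot be replaced by $c\gamma_k/\sigma$ for any $c>1/2$. Let $R$ be the rotation of $\R^2$ by an angle $\theta\in(0,\pi/2)$ so small that $\sigma:=c(1+\cos\theta)>1$. Then $T:=(\cos\theta)R$ is a cutter with $\Fix(T)=\{0\}$. Take $\|x^0\|=1$, $\lambda_k\equiv1$ and $e^k:=(1-\cos\theta)Rx^k$. Then $x^k=R^kx^0$ diverges, while $\gamma_k=\sin^2\theta$ and $\|e^k\|=c\gamma_k/\sigma$.

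(b) Theorem \bref{thm:main} fails for every cutter $T$ which is not closed. Indeed, after passing to a subsequence we find points $z^k$ and $z\notin\Fix(T)$ with $\sum(\|z^k-z\|+\|r(z^k)\|)<\infty$. Then $(z^k)$ is a run with $\lambda_k\equiv1$ and the summable errors $e^k:=z^{k+1}-T(z^k)$.

(c) In infinite dimensions regularity cannot be replaced by continuity, since alternating projections onto two intersecting closed convex sets may fail to converge in norm \cite{Hundal}.
\end{remark}

\section{The converse theorem and its proof}\label{sec:Converse}

\begin{theorem}\label{thm:converse}
Let $\dim X\geq2$. Fix $x^0\in X$, $\tau\in(0,2)$, weight functions $w_k$, numbers $\lambda_k\in(0,2-\tau]$ and vectors $e^k\in X$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The sequence $(e^k)$ is admissible.
\item[(b)] For every regular family of cutters with $Q\neq\emptyset$, the sequence \beq{eq:BIP} converges to a point of $\widehat Q$.
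\item[(c)] For every continuous regular cutter $T$, the sequence \beq{eq:BIP} with $T_1=\dots=T_m=T$ converges.
\end{enumerate}
Moreover, suppose that $\sum e^k$ converges and that $(e^k)$ is not admissible. Then:
\begin{enumerate}
\item[(i)] There is a regular $C^\infty$ cutter $T$, with a unique fixed point, for which $\|x^k\|\to\infty$.
\item[(ii)] If $\dim X\geq3$, then there is a regular continuous cutter $T$, whose fixed point set is a segment, for which $(x^k)$ is bounded and does not converge even weakly.
\end{enumerate}
\end{theorem}

The plan is as follows. By duality, a non-admissible sequence has an unbounded cumulative component along some slowly turning direction. A cutter can turn the iterate together with this direction while shortening it very little, so the errors accumulate. We construct such a trajectory first and fit a cutter to it afterwards.

In this section $\bar\lambda_k=\lambda_k$. We call a sequence of unit vectors $(\omega^k)$ \textit{slow} if
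\[
\|\omega^{k+1}-\omega^k\|\leq\frac{\lambda_k}4\quad\text{for all }k,\qquad\text{and}\qquad\sum_{k=0}^\infty\frac{\|\omega^{k+1}-\omega^k\|^2}{\lambda_k}<\infty.
\]

\begin{lemma}\label{lem:dual}
Let $Z$ be a real Hilbert space with $\dim Z\geq2$, and let $(f^k)$ be a non-admissible sequence in $Z$ whose series converges. Then $\sum\lambda_k=\infty$, and there is a slow sequence $(\omega^k)$ in $Z$ such that the sums $C_K:=\sum_{k<K}\langle f^k,\omega^{k+1}\rangle$ satisfy
\begin{equation}\label{eq:C}
C_K\to\infty\qquad\text{and}\qquad\Gamma:=\sup\{C_k-C_K\mid0\leq k\leq K<\infty\}<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $t^k:=\sum_{j\geq k}f^j$, so that $t^k\to0$ and $f^k=t^k-t^{k+1}$. If $\sum\lambda_k$ were finite, this would be a decomposition \beq{eq:adm}. Hence $\sum\lambda_k=\infty$. For a sequence $u=(u^k)_{k=0}^\infty$ in $Z$ let $F_K(u):=\sum_{k<K}\langle f^k,u^{k+1}\rangle$. Summation by parts gives, for $N\leq K$,
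\begin{equation}\label{eq:Abel}
F_K(u)-F_N(u)=\langle t^N,u^N\rangle-\langle t^K,u^K\rangle+\sum_{k=N}^{K-1}\langle t^k,u^{k+1}-u^k\rangle.
\end{equation}

\noindent\textbf{Step 1: duality.}
Let $\mathcal D$ be the Banach space of sequences in $Z$ for which the norm
\[
\|u\|_{\mathcal D}:=\sup_k\|u^k\|+\Big(\sum_k\|u^{k+1}-u^k\|^2/\lambda_k\Big)^{1/2}
\]
is finite. We claim that $(F_K(u))_K$ is unbounded for some $u\in\mathcal D$. Otherwise, by the uniform boundedness principle, the functional $u\mapsto\sum_k\langle f^k,u^{k+1}\rangle$ is $\|\cdot\|_{\mathcal D}$-bounded on the finitely supported sequences. These embed isometrically in $c_0(Z)\times\ell^2(Z)$, with the sum norm, through $u\mapsto(u,((u^{k+1}-u^k)/\sqrt{\lambda_k})_k)$. The Hahn--Banach theorem provides $(\beta^k)\in\ell^1(Z)$ and $(g^k)\in\ell^2(Z)$ such that, with $s^k:=g^k/\sqrt{\lambda_k}$,
\[
\sum_k\langle f^k,u^{k+1}\rangle=\sum_k\langle\beta^k,u^k\rangle+\sum_k\langle s^k,u^{k+1}-u^k\rangle
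\]
for all finitely supported $u$. Taking $u$ supported at the index $k+1$ gives $f^k=\beta^{k+1}+s^k-s^{k+1}$. Since $\sum f^k$ and $\sum\beta^k$ converge, $(s^k)$ has a limit. This limit is zero, because $\sum\lambda_k\|s^k\|^2<\infty$ and $\sum\lambda_k=\infty$. Thus $(f^k)$ is admissible, a contradiction.

\medskip\noindent\textbf{Step 2: a slow sequence $\xi$ with $(F_K(\xi))_K$ unbounded.}
Take $u$ from Step 1. The increments with $\|u^{k+1}-u^k\|>\lambda_k$ have summable norms, because $u\in\mathcal D$. Subtract from $u$ the sequence of cumulative sums of these increments. By \beq{eq:Abel} this changes $F_K(u)$ by a bounded amount, so we may assume that $\|u^{k+1}-u^k\|\leq\lambda_k$ for all $k$.

Next, split $u$ into its components along a fixed line and along the orthogonal complement of that line. The sums $F_K$ are unbounded on one of the two components, and we replace $u$ by it. Since $\dim Z\geq2$, all the $u^k$ are now orthogonal to one unit vector $a$. After scaling, $\|u^k\|\leq1/2$ and $\|u^{k+1}-u^k\|\leq\lambda_k/8$. The function $v\mapsto\sqrt{1-\|v\|^2}$ is $1$-Lipschitz on $B[0,1/2]$, so both of the sequences $u^k\pm\sqrt{1-\|u^k\|^2}\,a$ are slow. Their average is $u$, and therefore one of them can serve as $\xi$.

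\medskip\noindent\textbf{Step 3: making the sums tend to infinity.}
Choose $N_0$ such that $\|t^k\|\leq1/12$, and hence $\|f^k\|\leq1/6$, for $k\geq N_0$. Given $N_j$, choose $N_j'>N_j$ with
\[
\Lambda_j:=\sum_{k=N_j}^{N_j'-1}\lambda_k\geq2^{j+2}\pi.
\]
Let $N_{j+1}$ be the first $K>N_j'$ with $|F_K(\xi)-F_{N_j'}(\xi)|\geq1$, and let $\chi_j\in\{-1,1\}$ be the sign of this difference. Put $\omega^k:=\xi^k$ for $k\leq N_0$, and $\omega^k:=\chi_j\xi^k$ for $N_j'\leq k\leq N_{j+1}$. To define the remaining terms, join $\omega^{N_j}$ to $\omega^{N_j'}$ by an arc of length at most $\pi$ on the unit sphere, and traverse the fraction $\lambda_k/\Lambda_j$ of it at step $k$.

On the $j$-th arc $\|\omega^{k+1}-\omega^k\|\leq\pi\lambda_k/\Lambda_j\leq\lambda_k/4$, and this arc contributes at most $\pi^2/\Lambda_j$ to $\sum\|\omega^{k+1}-\omega^k\|^2/\lambda_k$. Thus $(\omega^k)$ is slow. By \beq{eq:Abel}, $|C_K-C_{N_j}|\leq(2+\pi)/12<1/2$ for $N_j\leq K\leq N_j'$. The choice of $N_{j+1}$ and $\chi_j$ now gives
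\[
C_{N_{j+1}}\geq C_{N_j}+\tfrac12,\qquad|C_K-C_{N_j}|\leq2\quad\text{for }N_j\leq K\leq N_{j+1}.
\]
These two inequalities imply \beq{eq:C}.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $S\subseteq X$ be nonempty, compact and convex. Let $x^0,x^1,\ldots$ be distinct points outside $S$ such that $\dist(x^k,S)$ tends either to $0$ or to $\infty$. Suppose that the vectors $v^k$ satisfy
\begin{equation}\label{eq:strict}
\langle v^k,x^k-q\rangle+\|v^k\|^2<0\qquad\text{for all }q\in S.
\end{equation}
Then there is a continuous regular cutter $T$ with $\Fix(T)=S$ and $T(x^k)=x^k+v^k$ for all $k$. If $S$ is a singleton and $\|x^k\|\to\infty$, then $T$ can be taken to be $C^\infty$.
\end{lemma}

\begin{proof}
Each $x^k$ has a positive distance from the set of the other terms. Hence we can choose pairwise disjoint closed balls $B_k$, centered at $x^k$, with positive radii at most $\dist(x^k,S)/2$. Since $S$ is compact, we can take them so small that \beq{eq:strict} remains true when $x^k$ is replaced by any $x\in B_k$. For $\alpha\in(0,1)$, the shell $\{x\mid\alpha\leq\dist(x,S)\leq1/\alpha\}$ meets only finitely many of the balls.

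Let $\varphi_k:X\to[0,1]$ be a $C^\infty$ function which equals $1$ at $x^k$ and vanishes outside $B_k$. Define $T:=Id+r$, where
\[
r(x):=\Big(1-\sum_k\varphi_k(x)\Big)(P_S(x)-x)+\sum_k\varphi_k(x)v^k.
\]
Then $r(x^k)=v^k$. For $x\in X$ and $q\in S$, the convex function $v\mapsto\langle v,x-q\rangle+\|v\|^2$ is nonpositive at $P_S(x)-x$, and also at $v^k$ if $x\in B_k$. Hence it is nonpositive at $r(x)$. In particular $\|r(x)\|\leq\dist(x,S)$, so $r$ vanishes on $S$ and is continuous at the points of $S$. Off $S$ the sums are locally finite, so $r$ is continuous there too.

Outside the balls $\|r(x)\|=\dist(x,S)$, while for $x\in B_k$,
\[
\|r(x)\|\dist(x,S)\geq\langle r(x),P_S(x)-x\rangle\geq\min\{\dist(x,S)^2,\|v^k\|^2\}.
\]
Since $v^k\neq0$, it follows that $\|r\|$ is bounded away from zero on each shell. Thus $\Fix(T)=S$, and $T$ is a regular cutter. In the last case of the lemma $P_S$ is constant and the sums are locally finite everywhere, so $T$ is $C^\infty$.
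\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:converse}}]
Theorem \bref{thm:main} shows that (a) implies (b), and (c) follows from (b). If $\sum e^k$ diverges, then (c) fails for $T=Id$. It therefore suffices to prove (i) and (ii). We may use any starting point, since conjugating $T$ by a translation moves it to the prescribed one. When all the cutters equal $T$, \beq{eq:BIP} reads $x^{k+1}=x^k+\lambda_kr(x^k)+e^k$, whatever the weights are.

\medskip\noindent\textbf{Step 1: damped rotations.}
Let $Z$, $(f^k)$, $(\omega^k)$ and $(C_k)$ be as in Lemma \bref{lem:dual}; we specify $Z$ and $(f^k)$ in the next steps. Put $\delta_k:=\max\{\|\omega^{k+1}-\omega^k\|,2^{-k-2}\lambda_k\}$. Then $0<\delta_k\leq\lambda_k/4$ and $\sum\delta_k^2/\lambda_k<\infty$. Let $R_k$ be the orthogonal operator on $Z$ which rotates $\omega^k$ to $\omega^{k+1}$ in a plane containing both vectors and fixes the orthogonal complement of this plane. Then $\|R_k-Id\|\leq\delta_k$.

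Starting from any $z^0\in Z\setminus\{0\}$, define
\[
z^{k+1}:=(1-\nu_k)R_kz^k+f^k.
\]
Each step will be declared either \textit{light}, in which case we take $\nu_k\in[3\delta_k^2/\lambda_k,4\delta_k^2/\lambda_k]$, or \textit{heavy}, in which case we take $\nu_k\in[\lambda_k/4,\lambda_k/3]$. Both intervals have positive length, and $z^{k+1}$ depends injectively on $\nu_k$ when $z^k\neq0$. So we can, and always do, choose $\nu_k$ such that $z^{k+1}\notin\{0,z^0,\ldots,z^k\}$.

In both cases $3\delta_k^2/\lambda_k\leq\nu_k\leq\lambda_k/3<2/3$. The vector $\Delta^k:=(1-\nu_k)R_kz^k-z^k$ satisfies $\langle\Delta^k,z^k\rangle\leq-\nu_k\|z^k\|^2$ and
\[
\|\Delta^k\|^2=\nu_k^2\|z^k\|^2+(1-\nu_k)\|R_kz^k-z^k\|^2\leq(\nu_k^2+\delta_k^2)\|z^k\|^2\leq\tfrac23\lambda_k\nu_k\|z^k\|^2.
\]
Consequently,
\begin{equation}\label{eq:slack}
\langle\Delta^k,z^k\rangle+\frac{\|\Delta^k\|^2}{\lambda_k}\leq-\frac{\nu_k}3\|z^k\|^2<0.
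\end{equation}
Since $R_k\omega^k=\omega^{k+1}$, the numbers $p_k:=\langle z^k,\omega^k\rangle$ satisfy
\begin{equation}\label{eq:p}
p_{k+1}=(1-\nu_k)p_k+C_{k+1}-C_k.
\end{equation}

\noindent\textbf{Step 2: proof of (i).}
Take $Z:=X$ and $f^k:=e^k$, and let all the steps be light. Then $\sum\nu_k<\infty$, so the products $\Pi_k:=\prod_{j<k}(1-\nu_j)^{-1}$ increase from $\Pi_0=1$ to a finite limit $\Pi_\infty$. Multiply \beq{eq:p} by $\Pi_{k+1}$ and sum by parts. In view of \beq{eq:C},
\[
\Pi_Kp_K=p_0+C_K+\sum_{k<K}(\Pi_{k+1}-\Pi_k)(C_K-C_k)\geq p_0+C_K-\Gamma(\Pi_\infty-1)\to\infty.
\]
Hence $\|z^k\|\geq p_k\to\infty$. By \beq{eq:slack}, Lemma \bref{lem:fit} applies with $S:=\{0\}$, $x^k:=z^k$ and $v^k:=\Delta^k/\lambda_k$. Since $x^{k+1}=x^k+\lambda_kv^k+e^k$, the resulting cutter generates $(x^k)$.

\medskip\noindent\textbf{Step 3: the construction for (ii).}
Let $a,a'\in X$ be orthonormal. As $e^k=P_{a^\perp}(e^k)+\langle P_{a'^\perp}(e^k),a\rangle a$, one of the sequences $(P_{a^\perp}(e^k))$ and $(P_{a'^\perp}(e^k))$ is not admissible. We may assume that it is the first. Apply Step 1 with $Z:=a^\perp$ and $f^k:=P_Z(e^k)$. Put
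\[
E_k:=\sum_{\ell<k}\langle e^\ell,a\rangle,\qquad M:=2+\sup_k|E_k|,\qquad\kappa:=\frac1{8M+4},
\]
and let $S:=\{ha\mid|h|\leq M\}$.

We use the room left in \beq{eq:slack} to move back and forth along $S$. Set $G_0:=0$ and divide the steps into consecutive stages $j=1,2,\ldots$ as follows. A step $k$ of stage $j$ is heavy if $\|z^k\|>1/j$, and light otherwise. At this step we put
\[
g_k:=(-1)^j\kappa\nu_k\min\{1,\|z^k\|^2\},\qquad G_{k+1}:=G_k+g_k.
\]
Stage $j$ ends with the first of its steps for which $(-1)^jG_{k+1}\geq1$. Since $|g_k|\leq1$, we have $|G_k|\leq2$ for all $k$.

Define $h_k:=G_k+E_k$, $x^k:=z^k+h_ka$ and $v^k:=(\Delta^k+g_ka)/\lambda_k$. Then $|h_k|\leq M$, the points $x^k$ are distinct, $\dist(x^k,S)=\|z^k\|>0$, and $x^{k+1}=x^k+\lambda_kv^k+e^k$. For $q\in S$, \beq{eq:slack} and $|g_k|\leq\lambda_k$ give
\[
\lambda_k\big(\langle v^k,x^k-q\rangle+\|v^k\|^2\big)\leq-\frac{\nu_k}3\|z^k\|^2+(2M+1)|g_k|\leq-\frac{\nu_k}{12}\|z^k\|^2<0.
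\]
Thus \beq{eq:strict} holds.

\medskip\noindent\textbf{Step 4: every stage ends, and $z^k\to0$.}
Let $t^k:=\sum_{\ell\geq k}f^\ell$, $y^k:=z^k+t^k$ and $A_k:=(1-\nu_k)R_k$. Then
\[
y^{k+1}=A_kz^k+t^k=A_ky^k+(Id-A_k)t^k.
\]
At a heavy step $\|Id-A_k\|\leq\delta_k+\nu_k\leq2\nu_k$. Hence, in stage $j$,
\begin{equation}\label{eq:y}
\|y^{k+1}\|\leq
\begin{cases}
1/j+\|t^k\|,&\text{if step $k$ is light},\\
(1-\nu_k)\|y^k\|+2\nu_k\|t^k\|,&\text{if step $k$ is heavy}.
\end{cases}
\end{equation}
It follows that $(y^k)$, $(z^k)$ and $(p_k)$ are bounded.

Suppose that stage $j$ never ends. Then $(G_k)$ is bounded and eventually monotone, so $\sum|g_k|<\infty$. At the heavy steps of this stage $|g_k|\geq\kappa\nu_k/j^2$, and the $\nu_k$ of the light steps are always summable. Hence $\sum\nu_k<\infty$. By \beq{eq:p}, $C_K=p_K-p_0+\sum_{k<K}\nu_kp_k$ is then bounded, contrary to \beq{eq:C}. So every stage ends.

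Let $\eta>0$. For all large $k$ we have $2\|t^k\|\leq\eta$ and $1/j+\|t^k\|\leq\eta$, where $j$ is the stage of $k$. For both kinds of steps, \beq{eq:y} then gives
\[
\max\{\|y^{k+1}\|-\eta,0\}\leq(1-\lambda_k/4)\max\{\|y^k\|-\eta,0\}.
\]
Since $\sum\lambda_k=\infty$, we obtain $\limsup\|y^k\|\leq\eta$. Thus $\dist(x^k,S)=\|z^k\|\to0$, and Lemma \bref{lem:fit} provides a continuous regular cutter with fixed point set $S$ which generates the bounded sequence $(x^k)$. Each of the inequalities $G_k\geq1$ and $G_k\leq-1$ holds infinitely often, while $(E_k)$ converges. Hence $\langle x^k,a\rangle=h_k$ diverges, and (ii) is proved.
\end{proof}

The fixed point sets in (i) and (ii) have empty interior, and the line was excluded. The next result shows that both features are unavoidable.

\begin{proposition}\label{prop:line}
Let $(T_i)_{i\in I}$ be closed cutters with $Q\neq\emptyset$, and suppose that $\operatorname{int}Q\neq\emptyset$ or that $X=\R$. Then every run of Algorithm \bref{alg:BIP} in which $\sum e^k$ converges tends to a point of $\widehat Q$. For $T_1=\dots=T_m=Id$, the convergence of $\sum e^k$ is also necessary.
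\end{proposition}

\begin{proof}
The last assertion is clear. Put $t^k:=\sum_{j\geq k}e^j$ and $y^k:=x^k+t^k$, so that $y^{k+1}=y^k+d^k$. If $\sum\|d^k\|$ and $\sum\varepsilon_k$ are finite, then $(x^k)$ converges, and Step 3 in the proof of Theorem \bref{thm:main} places its limit in $\widehat Q$.

Suppose that $B[q,\rho]\subseteq Q$ for some $\rho>0$. Applying \beq{eq:descent} to the points of this ball gives $\langle d^k,x^k-q\rangle\leq-\varepsilon_k-\rho\|d^k\|$. Once $\|t^k\|\leq\rho/2$, we obtain from \beq{eq:step}
\[
\|y^{k+1}-q\|^2\leq\|y^k-q\|^2-\tau\varepsilon_k-\rho\|d^k\|,
\]
so both sums are finite.

In the remaining case we may assume that $X=\R$ and $Q=\{0\}$. By \beq{eq:descent} and \beq{eq:step}, $\varepsilon_k\leq-d^kx^k=|d^k||x^k|$ and $|d^k|\leq(2-\tau)|x^k|$. Hence $|x^k+d^k|\leq|x^k|$ and $|y^{k+1}|^2\leq|y^k|^2-|d^k|(\tau|x^k|-2|t^k|)$. According as $\tau|x^k|<4|t^k|$ or not, we get
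\[
|y^{k+1}|\leq(1+4/\tau)|t^k|\qquad\text{or}\qquad|y^{k+1}|^2\leq|y^k|^2-\tfrac\tau2|d^k||x^k|.
\]
If the first alternative occurs infinitely often, then $y^k\to0$, and so $x^k\to0\in Q$. Otherwise $(|y^k|)$ converges and $\sum\varepsilon_k\leq\sum|d^k||x^k|<\infty$. Then either $x^k\to0$, or $|x^k|$ has a positive limit and $\sum|d^k|<\infty$.
\end{proof}

\begin{remark}
The cutter in Theorem \bref{thm:converse} depends on $(e^k)$, and we do not claim that it is nonexpansive. For narrower classes of operators, such as orthogonal projections or firmly nonexpansive operators on $\R^n$, condition \beq{eq:adm} remains sufficient, but we have not determined the exact condition.
\end{remark}

\end{document}
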